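# Near Subspace Search in All Dimensions, at Any Fixed Radius and Approximation Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Atev, Wright and Lerman proved that their Grassmannian hashing is locality sensitive for the geodesic distance on $G(D,d)$ when the approximation factor $c$ exceeds $\sqrt d$ and the radius $R$ is small. We give a data-dependent scheme with sublinear query time for every fixed $c>1$ and $R>0$. Its overhead is polynomial in $D$, and $d$ is unrestricted. The time–space trade-off is explicit in $c$ and $R$, and its balanced exponent is at most $\tan^2(\pi/4c)$. We prove a matching lower bound in the list-of-points model, for $cR<\frac\pi2\sqrt d$ and $D-d$ at least a constant multiple of $\log^2N$, where $N$ is the size of the database.

## 1. Formulation: Hashing with Residual Subspaces

**The problem.** Let $G(D,d)$ be the set of $d$-dimensional subspaces of $\mathbb R^D$. The geodesic distance is $\operatorname{dist}_G(L,L')=(\sum_j\theta_j^2)^{1/2}$, where the $\theta_j$ are the principal angles. In *$(R,c)$-search* we preprocess $N$ subspaces. If a query $Q\in G(D,d)$ is within distance $R$ of one of them, we must return one within distance $cR$, with probability at least $0.9$.

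The query does not depend on the random choices of the algorithm. We use exact real arithmetic, with Gaussian sampling and polynomial-time singular value decompositions. We write $P_L$ for the orthogonal projector onto $L$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

**Definition 1.1.** For $\alpha\in[0,1]$ and $\varphi\in[0,\pi/2]$, let
$$\vartheta_\alpha(\varphi)=\arccos\big(\alpha+(1-\alpha)\cos\varphi\big).$$
For an integer $k\ge0$ and $0\le\varphi<\pi/2$, let
$$\mu_\alpha(k\pi^2/4+\varphi^2)=k\arccos^2\alpha+\vartheta_\alpha(\varphi)^2 .$$
For $y>0$, the value $\mu_\alpha(y)$ decreases continuously and strictly from $y$ to $0$ as $\alpha$ goes from $0$ to $1$. Given $c>1$ and $R>0$, we define $\alpha_*\in(0,1)$ by
$$\mu_{\alpha_*}(c^2R^2)=R^2 .$$

**Theorem 1.2.** *Fix $c>1$, $R>0$, $\varepsilon>0$, and $\rho_u,\rho_q\ge0$ with*
$$\sqrt{\rho_q}+\alpha_*\sqrt{\rho_u}\ \ge\ \sqrt{1-\alpha_*^2}.\tag{1}$$
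*For all $1\le d<D$, the $(R,c)$-search problem on $G(D,d)$ can be solved with expected space $O(D^{O(1)}N^{1+\rho_u+\varepsilon})$, expected query time $O(D^{O(1)}N^{\rho_q+\varepsilon})$ and expected polynomial preprocessing time. The power of $D$ is absolute, and the implied constants depend only on $c,R,\varepsilon$.*

*In particular, at every fixed radius one may take $(\rho_u,\rho_q)$ to be any of*
$$\Big(\tan^2\frac{\pi}{4c},\ \tan^2\frac{\pi}{4c}\Big),\qquad\Big(0,\ \sin^2\frac{\pi}{2c}\Big),\qquad\Big(\tan^2\frac{\pi}{2c},\ 0\Big).$$

For the lower bound we use the *list-of-points* model of [3]. A structure in this model consists of pairs of sets $\mathcal A_i,\mathcal B_i\subset G(D,d)$, possibly random, chosen independently of the database. List $i$ stores the database elements in $\mathcal A_i$, and a query $Q$ scans every list with $Q\in\mathcal B_i$. The space is at least the total length of the lists. The query cost is the number of scanned lists plus their total length.

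**Theorem 1.3.** *Fix $c>1$ and $R>0$. There is a constant $C$ such that the following holds when $cR<\frac\pi2\sqrt d$ and $D\ge d+C\log^2N$. If a list-of-points structure solves $(R,c)$-search with expected space $N^{1+\rho_u+o(1)}$ and expected query cost $N^{\rho_q+o(1)}$, where $\rho_u,\rho_q\ge0$, then (1) holds.*

Theorem 1.3 concerns this model only, and is not a lower bound for arbitrary data structures. The constants in Theorem 1.2 come partly from a compactness argument, and we make no claim when $R$ grows with $N$.

**Earlier work.** Theorem 3.3 of Wang et al. [1] gives a locality-sensitive family, and hence sublinear search, for $c>\sqrt d$ and sufficiently small $R$. Their Theorem 3.4 bounds the exponent for lines at radii of order $D^{-1/2}$. Theorem 1.2 removes both hypotheses of their Theorem 3.3 from the search guarantee, by letting the hashing depend on the data.

The best earlier guarantee we know that is uniform in $d$ combines the projector embedding of Basri, Hassner and Zelnik-Manor [4] with the Euclidean structures of Andoni and Razenshteyn [2] and of Andoni, Laarhoven, Razenshteyn and Waingarten [3]. The embedding loses a factor of up to $\pi/2$ in $c$. Section 2 shows that (1) is strictly better at every fixed radius. Other work treats subspace search experimentally [5], random features for Grassmannian kernels [6], and hashing in hyperbolic space [7].

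**The method.** We describe each subspace by a bounded number of vectors, relative to a nearby base subspace. We project away directions shared by many database elements and apply Gaussian filters to the residuals.

Alternating cluster removal with filtering is the method of [2, 3]. The filters combine the spherical caps of [8] with the random-line test of [1]. The main new ingredient is a sharp inequality for principal angles, Lemma 3.2. It implies that either the residuals of the query and its neighbor are well correlated, or a typical remaining database element is already a valid answer.

## 2. Investigation of Parameters

We first record the properties of $\mu_\alpha$ that we need. They are verified in Appendix A.3.

**Lemma 2.1.** *Let $0<\alpha<1$.*

1. *The function $\mu_\alpha$ is strictly increasing and $(1-\alpha)$-Lipschitz.*
2. *If $\varphi_j\in[0,\pi/2]$, then $\sum_j\vartheta_\alpha(\varphi_j)^2\ge\mu_\alpha(\sum_j\varphi_j^2)$.*
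3. *We have $\mu_\alpha(y)\ge(\frac2\pi\arccos\alpha)^2y$, with equality at integer multiples of $\pi^2/4$.*

**Dependence on the radius.** Parts 1 and 3 give
$$\cos\frac{\pi}{2c}\ \le\ \alpha_*\ \le\ 1-\frac1{c^2}.$$
The left inequality yields the three pairs listed in Theorem 1.2, since each satisfies (1) with equality when $\alpha_*$ is replaced by $\cos(\pi/2c)$. It is an equality whenever $(2cR/\pi)^2$ is an integer. For $cR\le\pi/2$ we have
$$1-\alpha_*=\frac{1-\cos R}{1-\cos cR}.$$
So the balanced exponent $(1-\alpha_*)/(1+\alpha_*)$ tends to the Euclidean value $1/(2c^2-1)$ as $R\to0$.

**Comparison with the projector embedding.** Write $c^2R^2=k\pi^2/4+\varphi^2$ as in Definition 1.1. The embedding measures $\frac12\|P_L-P_{L'}\|_F^2=\sum_j\sin^2\theta_j$. For large $d$, this can approach $R^2$ at distance $R$, and it can equal $k+\sin^2\varphi$ at distance $cR$. The structure of [3] then gives (1) with $\alpha_*$ replaced by
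$$\alpha_{\rm emb}=1-\frac{R^2}{k+\sin^2\varphi},$$
and gives no guarantee if $\alpha_{\rm emb}\le0$. For $0<\psi\le\pi/2$,
$$\vartheta_\alpha(\psi)^2\ge2(1-\alpha)(1-\cos\psi)>(1-\alpha)\sin^2\psi.$$
Hence $\alpha_*>\alpha_{\rm emb}$ for all $c$ and $R$. The table shows our balanced exponent, with that of the embedding in parentheses.

| | $R\to0$ | $cR=\pi/4$ | $cR=\frac\pi2\sqrt k$, $k\ge1$ |
|---|---|---|---|
| $c=1.1$ | 0.704 (0.704) | 0.715 (none) | 0.751 (none) |
| $c=1.5$ | 0.286 (0.286) | 0.297 (0.378) | 0.333 (none) |
| $c=2$ | 0.143 (0.143) | 0.149 (0.182) | 0.172 (0.446) |

## 3. Proof of Main Theorems

We begin with notation and three lemmas, whose proofs are in the Appendix.

Fix a base subspace $L_0\in G(D,d)$, a number $B>0$ and an integer $r\ge1$. Let
$$\mathcal E=L_0\oplus L_0^\perp\oplus\mathrm{Sym}_D,$$
where $\mathrm{Sym}_D$ is the space of symmetric matrices with the Frobenius inner product. A subspace of $\mathcal E$ is *graded* if it is the sum of its intersections with these three summands.

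A *record* is a triple $\zeta=(a,b,Z)$ with $a\in[0,\pi/2]^r$, $b\in[0,B]$ and $Z=(u_1,\dots,u_r,v_1,\dots,v_r,w)$. The $p=2r+1$ columns of $Z$ are orthonormal, with $u_i\in L_0$, $v_i\in L_0^\perp$ and $w\in\mathrm{Sym}_D$. Let $\Lambda(\zeta)$ be the subspace obtained from $L_0$ by turning each $u_i$ into $u_i\cos a_i+v_i\sin a_i$ and keeping the rest of $L_0$ fixed. For two records, put
$$\Phi(\xi,\zeta)=\operatorname{dist}_G^2(\Lambda(\xi),\Lambda(\zeta))+\|b_\xi w_\xi-b_\zeta w_\zeta\|_F^2 .$$
The first lemma replaces subspaces near $L_0$ by records whose number of columns is bounded independently of $d$.

**Lemma 3.1.** *For $B,\varepsilon_1>0$ there are integers $r_0,k_0$ with the following property. Let $L_0\in G(D,d)$ and $r=\min(r_0,d,D-d)$. From any $L$ with $\|P_L-P_{L_0}\|_F\le B$ one can compute, in polynomial time, a set $I(L)\subset\{1,\dots,k_0\}$ of size greater than $k_0/2$ and records $\zeta_k(L)$ such that*
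$$|\operatorname{dist}_G^2(L,L')-\Phi(\zeta_k(L),\zeta_k(L'))|\le\varepsilon_1\qquad\text{for }k\in I(L)\cap I(L').$$

The second lemma bounds the growth of the distance when two weakly correlated sets of directions are made orthogonal.

**Lemma 3.2.** *Let $0<\alpha<1$, and let $H_0\oplus H_+\oplus H_-$ be an orthogonal decomposition of a Euclidean space. For $i=1,2$, let $A_i=A_i^+\oplus A_i^-$ with $A_i^\pm\subset H_\pm$, and let*
$$L_i=M_i\oplus(H_+\ominus A_i^+),\qquad M_i\subset H_0\oplus A_i,\qquad\dim L_1=\dim L_2.$$
*Let $O$ be an orthogonal map that fixes $H_0$ pointwise, preserves $H_\pm$, and satisfies $OA_2\perp A_1$. If $\|P_{A_1}P_{A_2}\|\le\alpha$, then*
$$\operatorname{dist}_G^2(L_1,L_2)\ \ge\ \mu_\alpha\big(\operatorname{dist}_G^2(L_1,OL_2)\big).$$

The algorithm uses a stable form of this inequality. Given a graded $H\subset\mathcal E$ and $\sigma>0$, the *residual* of $\zeta$ is $\hat Z_\zeta=(I-P_H)Z_\zeta$. Its *residual subspace* $V(\zeta)$ is spanned by the left singular vectors of $\hat Z_\zeta$ with singular value at least $\sigma$. Put $\operatorname{cor}(\xi,\zeta)=\|P_{V(\xi)}P_{V(\zeta)}\|$. We call $\zeta$ and $\zeta'$ *similar* if
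$$\|a_\zeta-a_{\zeta'}\|+|b_\zeta-b_{\zeta'}|+\|P_H(Z_\zeta-Z_{\zeta'})\|\le\sigma .$$

**Lemma 3.3.** *Given $r$, $B$, $\alpha\in(0,1)$ and $\varepsilon_1>0$, there is $\sigma\in(0,1)$, independent of $D,d,L_0,H$, with the following property. If $\operatorname{cor}(\xi,\zeta)\le\alpha$, the records $\zeta,\zeta'$ are similar, and $\|\hat Z_\xi^T\hat Z_{\zeta'}\|\le\sigma$, then*
$$\mu_\alpha(\Phi(\xi,\zeta'))\le\Phi(\xi,\zeta)+\varepsilon_1 .$$

### Proof of Theorem 1.2

We may assume that $\varepsilon<1$, that $N$ is large, and that (1) is an equality. Put $\beta=\alpha_*+\sqrt{(1-\alpha_*^2)\rho_u}$, which is at most $1/\alpha_*$, and
$$\kappa(\alpha)=\frac{1+\beta^2-2\alpha\beta}{1-\alpha^2}=1+\frac{(\beta-\alpha)^2}{1-\alpha^2}=\beta^2+\frac{(1-\alpha\beta)^2}{1-\alpha^2}.$$
Then $\kappa(\alpha_*)=1+\rho_u=\beta^2+\rho_q$. Fix $\alpha\in(0,\alpha_*)$ with $\kappa:=\kappa(\alpha)\le\kappa(\alpha_*)+\varepsilon$, and set
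$$\varepsilon_1=\tfrac14\big(\mu_\alpha(c^2R^2)-R^2\big)>0.$$
Let $Q$ be the query, and let $L_*$ be a database element within distance $R$ of it. The bounds on space and time will not use the existence of $L_*$.

**Localization.** We use the hash function $L\mapsto\lfloor(\langle G,P_L\rangle+U)/W\rfloor$ of [9], where $G$ is standard Gaussian in $\mathrm{Sym}_D$ and $U$ is uniform in $[0,W]$. Since $\|P_Q-P_{L_*}\|_F\le\sqrt2R$, it separates $Q$ from $L_*$ with probability at most $\sqrt2R/W$. Two projectors more than $2W$ apart collide with probability at most $(2\pi)^{-1/2}<1/2$.

We form a table by concatenating $\lceil3\log_2N\rceil$ such functions. We discard the table if some bucket contains two projectors more than $2W$ apart, which has probability at most $1/N$. For a large constant $W$, the table is kept and puts $Q$ with $L_*$ with probability at least $N^{-\varepsilon}$. Among $\lceil5N^\varepsilon\rceil$ independent tables, one does so with probability at least $0.99$.

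In each bucket we choose a member $L_0$ and apply Lemma 3.1 with $B=2W+\sqrt2R$. For each $k\le k_0$ we build a tree on the records $\zeta_k(L)$ of the members with $k\in I(L)$.

The query ignores its bucket if $\|P_Q-P_{L_0}\|_F>B$. Otherwise, for every $k\in I(Q)$, it searches tree $k$ with the record $\xi=\zeta_k(Q)$. A bucket containing $L_*$ is not ignored, and $I(Q)\cap I(L_*)\neq\emptyset$. It remains to construct and analyze one tree.

**The tree.** Take $\sigma$ from Lemma 3.3, and define the constants
$$\delta=\varepsilon\sigma^2/p,\qquad J=\lceil4p/\delta^4\rceil,\qquad K=\lceil(J+\kappa+3)/\varepsilon\rceil .$$
Put $n=N^{1/K}$, $s=\sqrt{2\ln n}$ and $M=\lceil n^{\kappa+\varepsilon}\rceil$.

A node is a triple $(S,H,\ell)$, consisting of a nonempty set of records, a graded subspace and a level. The root has $H=0$ and $\ell=0$. A node of level $K$ is a leaf and stores $S$. At any other node we round $a$, $b$ and the coordinates of $P_HZ$ in an orthonormal basis of $H$, so as to divide $S$ into classes of pairwise similar records. Each class is processed in two stages.

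1. *Clusters.* Let $S'$ be what remains of the class. Suppose some nonzero residual column of a member of $S'$ has unit direction $h$ such that at least $|S'|/n$ members satisfy $\|Z^Th\|\ge\delta^2/2$. Move these members to a child with subspace $H+\mathbb Rh$ and level $\ell$. Repeat while this is possible.
2. *Filters.* If the remainder $S^\circ$ is nonempty, store a uniformly random *representative* of it and $M$ independent standard Gaussian vectors $g\in\mathcal E$. For each $g$, create the child
$$\big(\{\zeta\in S^\circ:\|P_{V(\zeta)}g\|\ge s\},\ H,\ \ell+1\big)$$
unless its set is empty.

At a visited inner node, the query tests all representatives, visits all cluster children, and visits the filter children with $\|P_{V(\xi)}g\|\ge\beta s$. At a leaf it tests every member. A test computes the true geodesic distance and returns the subspace if that distance is at most $cR$.

Each $h$ lies in one summand of $\mathcal E$, so $H$ stays graded. A cluster step increases $\|P_HZ\|_F^2$ by at least $\delta^4/4$ for every member of the child, and this quantity never exceeds $p$. Thus every path has at most $J$ cluster steps. In particular $\dim H\le J$, and a node has $O(1)$ classes. Each cluster removes at least a $1/n$ fraction of $S'$, so a class produces at most $1+n\ln N$ clusters.

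**Typical records.** Call $\zeta\in S^\circ$ *typical* if $\|\hat Z_\xi^T\hat Z_\zeta\|\le\varepsilon\sigma^2$. We claim that all but an $O(1/n)$ fraction of $S^\circ$ is typical. We use the van der Corput argument, as in [2].

Fix a column $y$ of $\hat Z_\xi$ and an index $i\le p$. Suppose $m>0$ members have $i$-th residual columns $z_1,\dots,z_m$ with $|\langle y,z_j\rangle|>\delta$. All these vectors have norm at most one. With suitable signs, the stopping rule of stage 1 gives
$$\delta^2m^2\le\Big\|\sum_j\pm z_j\Big\|^2\le\sum_{j,l}|\langle z_j,z_l\rangle|\le m\Big(\frac{\delta^2m}2+\frac{|S^\circ|}n\Big).$$
So $m\le2|S^\circ|/(\delta^2n)$. A union bound over the $p^2$ entries of $\hat Z_\xi^T\hat Z_\zeta$ proves the claim, since $p\delta=\varepsilon\sigma^2$.

A unit vector of $V(\zeta)$ has the form $\hat Z_\zeta x$ with $\|x\|\le1/\sigma$, and likewise for $\xi$. Hence typical records satisfy $\operatorname{cor}(\xi,\zeta)\le\varepsilon$.

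**Filter probabilities.** Residual subspaces have dimension at most $p$. By the chi-squared tail bound, a record passes a filter with probability at most $n^{-1+o(1)}$, and the query passes with probability at most $n^{-\beta^2+o(1)}$. Moreover,
$$\mathbb P(\xi\text{ and }\zeta\text{ pass})\ge n^{-\kappa-o(1)}\qquad\text{if }\operatorname{cor}(\xi,\zeta)\ge\alpha,\tag{2}$$
$$\mathbb P(\xi\text{ and }\zeta\text{ pass})\le n^{-(1+\beta^2)/(1+\varepsilon)+o(1)}\qquad\text{if }\operatorname{cor}(\xi,\zeta)\le\varepsilon.\tag{3}$$

For (2), project $g$ onto unit vectors of $V(\zeta)$ and $V(\xi)$ with inner product at least $\alpha$. Upper orthant probabilities of a standard Gaussian pair increase with the correlation (Slepian's inequality). At correlation $\alpha$, the density on $[s,s+1]\times[\beta s,\beta s+1]$ is $e^{-\kappa s^2/2-O(s)}$.

For (3), note that $P_{V(\xi)}+P_{V(\zeta)}$ has rank at most $2p$ and norm at most $1+\varepsilon$. Its quadratic form at $g$ must be at least $(1+\beta^2)s^2$, so the chi-squared tail bound applies again.

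**Correctness.** We follow the record $\zeta$ of $L_*$ down the tree. If it enters a cluster, the query follows it. Otherwise it belongs to some $S^\circ$, and there are two cases.

Suppose $\operatorname{cor}(\xi,\zeta)\ge\alpha$. By (2), some filter accepts both records, except with probability $\exp(-n^{\varepsilon-o(1)})$.

Suppose $\operatorname{cor}(\xi,\zeta)<\alpha$. With probability $1-O(1/n)$, the representative $\zeta'$ of $S^\circ$ is typical. It is also similar to $\zeta$. Let $L'$ be its database subspace. Lemmas 2.1, 3.1 and 3.3 give
$$\mu_\alpha(\operatorname{dist}_G^2(Q,L'))\le\mu_\alpha(\Phi(\xi,\zeta'))+\varepsilon_1\le\Phi(\xi,\zeta)+2\varepsilon_1\le R^2+3\varepsilon_1<\mu_\alpha(c^2R^2).$$
Thus $L'$ is a valid answer.

The path has at most $J+K$ steps, and $L_*$ itself is tested if a leaf is reached. The tree therefore succeeds with probability $1-o(1)$.

**Space and time.** Group the nodes by the sequence of cluster and filter steps leading to them. There are $O(1)$ such sequences. The table bounds the factor by which appending one step multiplies each expected count.

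| Count | Cluster step | Filter step |
|---|---|---|
| pairs (node, member) | $1$ | $n^{\kappa-1+2\varepsilon}$ |
| visited nodes | $O(n\ln N)$ | $n^{\kappa-\beta^2+2\varepsilon}$ |
| pairs (visited node, member) | $1$ | $n^{\kappa-\beta^2-1+(3+\beta^2)\varepsilon}$ |

The entries equal to $1$ hold because the clusters are disjoint. The filter entries hold conditionally on the parent, because its Gaussian vectors are drawn afresh. For the last entry we treat typical and atypical members separately, which by (3) gives the factor
$$M\big(n^{-(1+\beta^2)/(1+\varepsilon)+o(1)}+O(1/n)\,n^{-\beta^2+o(1)}\big).$$

Recall that $\kappa\ge\max(1,\beta^2)$. A tree on $N'$ records has $O(N'N^{\kappa-1+2\varepsilon})$ pairs (node, member) in expectation, and at most that many nodes. Each node stores $O(M)=O(N^\varepsilon)$ further vectors.

The query visits $O((n\ln N)^JN^{\kappa-\beta^2+2\varepsilon})$ nodes in expectation, and an inner node costs $O(M+n\ln N)D^{O(1)}$. Our choice of $K$ gives $(n\ln N)^{J+1}M=O(N^\varepsilon)$. A leaf is preceded by exactly $K$ filter steps, so the expected number of tests at leaves is $O(N^{\kappa-\beta^2+(3+\beta^2)\varepsilon})$.

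We now sum over all trees and tables. Up to factors $O(D^{O(1)})$, the space is $N^{1+\rho_u+5\varepsilon}$ and the query time is $N^{\rho_q+(5+\beta^2)\varepsilon}$. Each node is built in polynomial time. Rescaling $\varepsilon$ completes the proof. ∎

### Proof of Theorem 1.3

We embed the random instance of [3] into $G(D,d)$ and follow the hypercontractive argument of that paper.

Fix $\alpha\in(\alpha_*,1)$, and let $k=\lfloor(2cR/\pi)^2\rfloor\le d-1$. By continuity there is $\varphi<\pi/2$ such that $y=k\pi^2/4+\varphi^2$ satisfies $y>c^2R^2$ and $\mu_\alpha(y)<R^2$. Put $m=\lceil\log^2N\rceil$.

For a unit vector $x\in\mathbb R^m$, let $x^{(1)},\dots,x^{(k+1)}$ be its copies in $k+1$ mutually orthogonal copies of $\mathbb R^m$. Let $e_0,\dots,e_{d-k-1}$ be orthonormal vectors orthogonal to these copies. Define
$$L(x)=\operatorname{span}\big\{x^{(1)},\dots,x^{(k)},\ \sqrt{\cos\varphi}\,e_0+\sqrt{1-\cos\varphi}\,x^{(k+1)},\ e_1,\dots,e_{d-k-1}\big\}.$$
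The assumption on $D$ leaves room for this construction. The quantity $\operatorname{dist}_G^2(L(x),L(x'))$ is a continuous function of $\langle x,x'\rangle$. It equals $y$ at $0$ and $\mu_\alpha(y)$ at $\alpha$. (These subspaces also attain equality in Lemma 3.2.)

Choose $x_1,\dots,x_N$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Obtain $x'$ from $x_1$ by flipping each sign independently with probability $(1-\alpha)/2$. The database is $\{L(x_j)\}$ and the query is $L(x')$. By Hoeffding's inequality, with probability $1-o(1)$ the subspace $L(x_1)$ is within distance $R$ of the query and is the only valid answer.

Let $a_i$ and $b_i$ be the measures of the preimages of $\mathcal A_i$ and $\mathcal B_i$ in the cube. The expected space $S$ and query cost $T$ satisfy
$$\mathbb E\sum_iNa_i\le S,\qquad\mathbb E\sum_ib_i(1+Na_i)\le2T.$$
For $z>0$, put $u=z/(z+\alpha)$ and $v=1/(1+\alpha z)$, so that $(1/u-1)(1/v-1)=\alpha^2$. Under this condition, the two-function hypercontractivity theorem [10] states that an $\alpha$-correlated pair falls in sets of measures $a$ and $b$ with probability at most $a^ub^v$. Correctness therefore requires $\mathbb E\sum_ia_i^ub_i^v\ge1/2$.

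Since $0\le u+v-1\le v$, we have $(Na)^ub^v\le(Na)^{1-v}(b(1+Na))^v$. Hölder's inequality now gives
$$N^u/2\le S^{1-v}(2T)^v.$$
Thus $u\le(1+\rho_u)(1-v)+\rho_qv$, which rearranges to
$$1-\alpha^2\le(\alpha z\rho_u+\rho_q)(1+\alpha/z).$$
The infimum of the right side over $z$ is $(\sqrt{\rho_q}+\alpha\sqrt{\rho_u})^2$. Letting $\alpha\downarrow\alpha_*$ proves (1). ∎

## A. Appendix

### A.1. Principal Angles Under a Partial Rotation

To prove Lemma 3.2 we rotate $A_1$ and $A_2$ apart and differentiate the principal angles. The derivatives have to be estimated together, and we use the following trace inequality for this purpose.

**Lemma A.1.** *Let $X,Y,T$ be symmetric matrices with $0\preceq X,Y\preceq I$. Let $g(z)=z/(1+\omega z)$ with $\omega\ge0$. Then*
$$\operatorname{tr}\big(g(T^2)(X+Y-I)\big)\le\operatorname{tr}(XTYT).$$

*Proof.* Put $W=g(TXT)$. Then $W\preceq TXT$. Since inversion reverses the positive definite order, $g$ is operator monotone, and so $W\preceq g(T^2)$ as well. Therefore
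$$\operatorname{tr}W=\operatorname{tr}(WY)+\operatorname{tr}(W(I-Y))\le\operatorname{tr}(TXTY)+\operatorname{tr}(g(T^2)(I-Y)).$$
The matrix $X^{1/2}T^2X^{1/2}$ has the same eigenvalues as $TXT$. Take an orthonormal eigenbasis $v_i$ of it, and put $x_i=X^{1/2}v_i$, so that $\|x_i\|\le1$. As $g$ is concave and $g(0)=0$, Jensen's inequality gives
$$\operatorname{tr}W=\sum_ig(\langle x_i,T^2x_i\rangle)\ge\sum_i\langle x_i,g(T^2)x_i\rangle=\operatorname{tr}(g(T^2)X).\qquad∎$$

**Proof of Lemma 3.2.** Put $\gamma_0=\arccos\alpha$.

*Step 1: reduction to equal angles.* We make three observations.

- The angles between $L_1$ and $OL_2$ do not depend on the choice of $O$. Indeed, on $A_2$ any two choices differ by an orthogonal map that fixes $H_0\oplus A_1$ pointwise and preserves $H_\pm$, and such a map preserves $L_1$.
- Adding directions to $H_\pm$, or deleting directions of $H_\pm$ orthogonal to $A_1+A_2+OA_2$, changes no nonzero principal angle.
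- The form of $L_i$ is preserved when $A_i^\pm$ is enlarged, since $M_i$ can absorb the new part of $A_i^+$.

Using new directions, we first arrange that $\dim A_1^\pm=\dim A_2^\pm$. Let $(u,v)$ be a pair of principal vectors of $A_1^\pm$ and $A_2^\pm$, with $\langle u,v\rangle=\chi\in[0,\alpha]$. Using two further new directions, we extend them to orthonormal pairs $(u,u')$ and $(v,v')$ with cross Gram matrix
$$\begin{pmatrix}\chi&-\sqrt{\alpha^2-\chi^2}\\ \sqrt{\alpha^2-\chi^2}&\chi\end{pmatrix}.$$
This is Halmos's dilation. The extension exists because the matrix is $\alpha$ times a rotation, so the prescribed $4\times4$ Gram matrix is positive definite.

After doing this for every pair, all principal angles between $A_1$ and $A_2$ equal $\gamma_0$. We may choose $O$ to preserve $A_1+A_2$, and delete the remaining directions of $H_\pm$. We can then identify $H_\pm$ with $W_\pm\oplus W_\pm$, for Euclidean spaces $W_\pm$, so that
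$$A_1^\pm=\{(w,\,w\tan\tfrac{\gamma_0}2)\},\qquad A_2^\pm=\{(w,\,-w\tan\tfrac{\gamma_0}2)\}.$$

We write the component of a vector $z$ in $H_\pm$ as $(z_\pm^s,z_\pm^a)$. Let $\Omega$ vanish on $H_0$ and act on each $H_\pm$ by $(z^s,z^a)\mapsto(-z^a,z^s)$. For $\gamma\in[\gamma_0,\pi/2]$, put
$$L_1(\gamma)=e^{(\gamma-\gamma_0)\Omega/2}L_1,\qquad L_2(\gamma)=e^{-(\gamma-\gamma_0)\Omega/2}L_2,\qquad t=\tan(\gamma/2).$$
At $\gamma=\pi/2$ this pair has the same principal angles $\varphi_j$ as $(L_1,OL_2)$.

Let $\theta_j(\gamma)$ be the principal angles at time $\gamma$. Define
$$\lambda_j=1-\cos\theta_j,\qquad\nu=\frac{1-\alpha}{1-\cos\gamma}\le1,\qquad\Gamma(\lambda)=\arccos^2(1-\lambda),\qquad\Psi(\gamma)=\sum_j\Gamma(\nu\lambda_j).$$
Then $\Psi(\gamma_0)=\operatorname{dist}_G^2(L_1,L_2)$ and $\Psi(\pi/2)=\sum_j\vartheta_\alpha(\varphi_j)^2$. By Lemma 2.1(2), it suffices to show that $\Psi$ is nonincreasing.

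*Step 2: the derivative of one angle.* The numbers $\cos\theta_j$ are the singular values of $B_1^Te^{-(\gamma-\gamma_0)\Omega}B_2$, where the columns of $B_i$ form an orthonormal basis of $L_i$. A real analytic matrix function on a compact interval has a real analytic singular value decomposition, if the singular values are allowed to be signed and unordered [11]. So for all but finitely many $\gamma$, there are principal vectors $x_j\in L_1(\gamma)$ and $y_j\in L_2(\gamma)$ with
$$\dot\lambda_j=\langle x_j,\Omega y_j\rangle .$$
Fix such a $\gamma$. Indices with $\theta_j=0$ have $\lambda_j=\dot\lambda_j=0$, and we omit them. For the others write
$$x_j=e_j\cos\tfrac{\theta_j}2+f_j\sin\tfrac{\theta_j}2,\qquad y_j=e_j\cos\tfrac{\theta_j}2-f_j\sin\tfrac{\theta_j}2,\qquad\tau_j=\tan\tfrac{\theta_j}2\in(0,1].$$
The vectors $e_j$ and $f_j$ together form an orthonormal system.

We drop the index $j$ for a moment. Then $e+\tau f$ lies in $L_1(\gamma)$ and $f-\tau e$ is orthogonal to $L_1(\gamma)$. Every vector $z$ in $L_1(\gamma)$ satisfies $z_-^a=tz_-^s$, and every vector orthogonal to it satisfies $z_+^a=tz_+^s$. The same statements hold for $L_2(\gamma)$ with $(\tau,t)$ replaced by $(-\tau,-t)$. Adding and subtracting the resulting equations gives
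$$e_-^a=t\tau f_-^s,\qquad e_-^s=\frac\tau tf_-^a,\qquad f_+^a=-t\tau e_+^s,\qquad f_+^s=-\frac\tau te_+^a.\tag{4}$$
Now
$$\dot\lambda=\sin\theta\,\langle f,\Omega e\rangle=\sin\theta\sum_\pm\big(\langle f_\pm^a,e_\pm^s\rangle-\langle f_\pm^s,e_\pm^a\rangle\big).$$
Using (4) and $\tau\sin\theta=\lambda$, we obtain
$$\dot\lambda=\frac\lambda t\Big(\|f_-^a\|^2+\|e_+^a\|^2-t^2\|f_-^s\|^2-t^2\|e_+^s\|^2\Big).\tag{5}$$

*Step 3: an identity linking the angles.* Consider the block of $P_{L_i(\gamma)}$ that maps $H_+$ to $H_-$. Only the rotated copy of $M_i$ contributes to it, and the vectors of that subspace satisfy $z^a=(-1)^{i-1}tz^s$ in both $H_+$ and $H_-$. Hence the $(a,a)$ part of this block is $t^2$ times its $(s,s)$ part. The same is then true of
$$P_{L_1(\gamma)}-P_{L_2(\gamma)}=\sum_j\sin\theta_j\,(f_je_j^T+e_jf_j^T).$$

Let $F_a,F_s,E_a,E_s$ be the matrices whose $j$-th columns are $f_{j,-}^a$, $f_{j,-}^s$, $e_{j,+}^a$ and $e_{j,+}^s$, respectively. Let $T=\operatorname{diag}(\tau_j)$ and $\Sigma=\operatorname{diag}(\sin\theta_j)$. By (4), the block relation reads
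$$F_a\Sigma E_a^T-t^2F_s\Sigma T^2E_s^T=t^2F_s\Sigma E_s^T-F_a\Sigma T^2E_a^T.$$
Since $\Sigma(I+T^2)=2T$, this says that $F_aTE_a^T=t^2F_sTE_s^T$.

Put $X_a=F_a^TF_a$ and $Y_a=E_a^TE_a$, and define $X_s,Y_s$ in the same way. By orthonormality, all four matrices lie between $0$ and $I$. Taking squared Frobenius norms gives
$$\operatorname{tr}(X_aTY_aT)=t^4\operatorname{tr}(X_sTY_sT).\tag{6}$$
The trace on the right is at most $\operatorname{tr}(T^2X_s)$, and also at most $\operatorname{tr}(T^2Y_s)$.

Let $g_\omega(z)=z/(1+\omega z)$ with $\omega\in[0,1]$. Then $z/2\le g_\omega(z)$ on $[0,1]$. Lemma A.1, identity (6) and $t\le1$ yield
$$\operatorname{tr}\big(g_\omega(T^2)(X_a+Y_a-I)\big)\le\frac{t^4}2\operatorname{tr}\big(T^2(X_s+Y_s)\big)\le t^2\operatorname{tr}\big(g_\omega(T^2)(X_s+Y_s)\big).\tag{7}$$

*Step 4: summation.* Since $\dot\nu=-\nu/t$, equation (5) gives
$$\dot\Psi=\frac\nu t\sum_j\lambda_j\Gamma'(\nu\lambda_j)\,\big[X_a+Y_a-I-t^2(X_s+Y_s)\big]_{jj}.$$
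We use the elementary integral
$$\Gamma'(1-\cos\theta)=\frac{2\theta}{\sin\theta}=2\int_0^1\frac{du}{1-2u(1-u)(1-\cos\theta)}.$$
Together with $\lambda_j=2\tau_j^2/(1+\tau_j^2)$, it implies
$$\lambda_j\Gamma'(\nu\lambda_j)=4\int_0^1g_{\omega(u)}(\tau_j^2)\,du,\qquad\omega(u)=1-4\nu u(1-u)\in[0,1].$$
Integrating (7) shows that $\dot\Psi\le0$ outside a finite set. As $\Psi$ is continuous, it is nonincreasing. ∎

### A.2. Approximation by Records

**Proof of Lemma 3.1.** Let $a_i$ be the principal angles between $L$ and $L_0$, so that $2\sum_i\sin^2a_i\le B^2$. The principal vectors of $L$ with nonzero angle have the form $u_i\cos a_i+v_i\sin a_i$, with orthonormal $u_i\in L_0$ and $v_i\in L_0^\perp$.

Fix an integer $k_0>32B^2/\varepsilon_1$. Put $\eta_k=2^{-k}\eta_0$, where $\eta_0$ is a small constant chosen below. Obtain $L^k$ from $L$ by resetting $a_i$ to zero whenever $\sin a_i\le\eta_k$. At most $r_0=\lceil B^2/\eta_{k_0}^2\rceil$ nonzero angles remain. Put
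$$\Delta_k=P_{L^k}-P_{L_0},\qquad F_k=P_L-P_{L^k}.$$
Then $\|F_k\|\le\eta_k$, and both matrices have Frobenius norm at most $B$. Padding with zero angles, we choose $\zeta_k(L)$ so that $\Lambda(\zeta_k(L))=L^k$ and $bw=F_k/\sqrt2$.

The nonzero eigenvalues of $\Delta_k$ are $\pm\sin a_i$ for the retained angles. Hence
$$\sum_k\eta_k\|\Delta_k\|_1=2\sum_i\sin a_i\sum_{k:\,\eta_k<\sin a_i}\eta_k\le4\sum_i\sin^2a_i\le2B^2.$$
It follows that $I(L)=\{k\le k_0:\eta_k\|\Delta_k\|_1\le\varepsilon_1/8\}$ has more than $k_0/2$ elements.

Let $k\in I(L)\cap I(L')$, and use primes for the matrices belonging to $L'$. Put $U=\Delta_k-\Delta_k'$, $V=F_k-F_k'$ and $\psi(x)=\arcsin^2x-x^2$. Since $\operatorname{dist}_G^2(L,L')=\frac12\operatorname{tr}\arcsin^2(P_L-P_{L'})$,
$$\operatorname{dist}_G^2(L,L')-\Phi(\zeta_k(L),\zeta_k(L'))=\operatorname{tr}(UV)+\tfrac12\big(\operatorname{tr}\psi(U+V)-\operatorname{tr}\psi(U)\big).$$
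The first term has absolute value at most $\|U\|_1\|V\|\le\varepsilon_1/2$.

For the second term, we have
$$|\psi(x)-\psi(y)|\le C(x^2+y^2)|x-y|^{1/2}\qquad(x,y\in[-1,1])$$
with an absolute constant $C$. This follows from $\psi'(x)=O(|x|^3)$ when $|x|,|y|\le1/2$, and from the $\frac12$-Hölder continuity of $\psi$ otherwise. By Weyl's inequality, the ordered eigenvalues of $U+V$ and $U$ differ by at most $2\eta_0$. Both matrices have Frobenius norm at most $2B$. The second term is therefore $O(B^2\sqrt{\eta_0})$, which is at most $\varepsilon_1/2$ for small $\eta_0$. ∎

**Proof of Lemma 3.3.** Suppose there are counterexamples along a sequence $\sigma\to0$.

The subspace $H$ and the grading split $\mathcal E$ into six orthogonal pieces. In each piece, the components of the columns of the three records span at most $3p$ dimensions. Adding or deleting directions orthogonal to these components changes none of the quantities in the lemma. Indeed, such directions in $L_0$ belong to all three subspaces $\Lambda(\cdot)$, those in $L_0^\perp$ are orthogonal to all three, and the third summand is used only as a Euclidean space.

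We may thus assume that the six pieces are fixed and of dimension $3p$. By compactness, we may also assume that the records converge. The limit records satisfy
$$\mu_\alpha(\Phi(\xi,\zeta'))\ge\Phi(\xi,\zeta)+\varepsilon_1.\tag{8}$$

Along the sequence, $\hat Z_\zeta x$ is within $\sigma\|x\|$ of its projection onto $V(\zeta)$, and likewise for $\xi$. In the limit we therefore have
$$|\langle\hat Z_\xi x,\hat Z_\zeta y\rangle|\le\alpha\|\hat Z_\xi x\|\,\|\hat Z_\zeta y\|\qquad\text{for all }x,y.\tag{9}$$
We also have $\hat Z_\xi^T\hat Z_{\zeta'}=0$, and the records $\zeta,\zeta'$ have the same $a$, $b$ and $P_HZ$. Their residuals then have the same Gram matrix. So there is an orthogonal map $O$ that preserves the grading, fixes $H$ pointwise, and sends $Z_\zeta$ to $Z_{\zeta'}$.

We apply Lemma 3.2 with $H_0=H\cap(L_0\oplus L_0^\perp)$, $H_+=L_0\cap H^\perp$ and $H_-=L_0^\perp\cap H^\perp$. The spaces $A_1$ and $A_2$ are spanned by the first $2r$ columns of $\hat Z_\xi$ and $\hat Z_\zeta$. The subspaces $\Lambda(\xi)$ and $\Lambda(\zeta)$ have the required form, because they agree with $L_0$ outside $H_0\oplus A_1$ and $H_0\oplus A_2$, respectively. Moreover $O\Lambda(\zeta)=\Lambda(\zeta')$. We obtain
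$$\operatorname{dist}_G^2(\Lambda(\xi),\Lambda(\zeta))\ge\mu_\alpha\big(\operatorname{dist}_G^2(\Lambda(\xi),\Lambda(\zeta'))\big).$$

For the remaining term, write $f=bw$ and $\hat f=(I-P_H)f$. By (9),
$$\|f_\xi-f_\zeta\|_F^2\ge\|P_H(f_\xi-f_\zeta)\|_F^2+(1-\alpha)\big(\|\hat f_\xi\|_F^2+\|\hat f_\zeta\|_F^2\big)\ge(1-\alpha)\|f_\xi-f_{\zeta'}\|_F^2.$$
We add the last two displays and use that $\mu_\alpha$ is $(1-\alpha)$-Lipschitz. This gives $\Phi(\xi,\zeta)\ge\mu_\alpha(\Phi(\xi,\zeta'))$, contradicting (8). ∎

### A.3. The Function $\mu_\alpha$

**Proof of Lemma 2.1.** Write $\vartheta=\vartheta_\alpha(\varphi)$ and $v=\sin(\varphi/2)$, so that $\sin(\vartheta/2)=\sqrt{1-\alpha}\,v$. Differentiating gives
$$\frac{d(\vartheta^2)}{d(\varphi^2)}=\frac{\vartheta\tan(\vartheta/2)}{\varphi\tan(\varphi/2)}=\frac{h(\sqrt{1-\alpha}\,v)}{h(v)},\qquad h(v)=\frac{v\arcsin v}{\sqrt{1-v^2}}.$$
The power series of $h$ has nonnegative coefficients, so $\log h(e^x)$ is convex in $x$. The ratio above is therefore nonincreasing in $v$. It is positive, and it tends to $1-\alpha$ as $v\to0$.

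Thus $\vartheta^2$, as a function of $\varphi^2\in[0,\pi^2/4]$, is concave, strictly increasing and $(1-\alpha)$-Lipschitz. Its endpoint values are $0$ and $\arccos^2\alpha$. This proves parts 1 and 3.

For part 2, fix $y=\sum_j\varphi_j^2$. The concave function $\sum_j\vartheta_\alpha(\sqrt{y_j})^2$ attains its minimum over the polytope $\{0\le y_j\le\pi^2/4,\ \sum_jy_j=y\}$ at a vertex. At a vertex at most one coordinate is strictly between its bounds, so the value there is $\mu_\alpha(y)$. ∎
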